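# Tight Worst-Case Conductance Bounds for the K-Means Partition Step in Divisive Spectral Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chan, Mihm and Sosa (2018) justify their clustering of design patents with exact minimum-conductance cuts. They compute each cut by running two-group K-means on row-normalized eigenvectors. We determine the worst case of this step when K-means is solved exactly. Consider connected weighted graphs with $n$ vertices, degree ratio at most $\kappa$ and second eigenvalue at most $\lambda$. For large $n$, $1\le\kappa\le n$ and $0<\lambda\le1$, the worst conductance returned is
$$\Theta\big(\min\{1,\ \kappa n\lambda,\ \kappa(n\lambda^2)^{1/3}\}\big).$$
Thus the step obeys no Cheeger inequality. It can return conductance near 1 even on simple regular graphs with $\lambda_2$ near 0 and $\lambda_3$ near 1. Without row normalization, the worst case over graphs of all sizes is $\Theta(\min\{1,\kappa^{3/4}\sqrt\lambda\})$. If the points are also weighted by degree, it is at most $2\sqrt\lambda$.

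## PART A: FORMALIZING THE ACCURACY OF THE PARTITION STEP

### A.1 The Partition step as an approximation

Our goal is to measure the loss incurred when a minimum-conductance cut is replaced by a K-means cut. Theorem 1 in the e-companion of Chan, Mihm and Sosa (2018) states that repeated minimum-conductance cuts recover the hierarchy of Ravasz and Barabási (2003). Their Section B.2 implements each cut by the method of Ng, Jordan and Weiss (2002), and says that this method approximately minimizes conductance.

The standard support for such a statement is Cheeger's inequality (Chung, 1997). It gives conductance at most $\sqrt{2\lambda_2}$ for the *best* threshold cut of the second eigenvector, called the sweep cut. K-means, however, chooses its cut without looking at the edges. We ask what guarantee remains. Because the degrees in the patent graph are highly skewed, we also track the effect of skewness.

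**Assumption 1:** The graph $G$ is connected and has $n\ge2$ vertices. Its weights $w_{uv}\ge0$ are symmetric, and loops are allowed.

**Assumption 2:** The degrees $d_v=\sum_u w_{uv}$ satisfy $\max_v d_v\le\kappa\min_v d_v$. Rescaling the weights changes nothing below, so we take $1\le d_v\le\kappa$.

For a partition $\{A,B\}$ of the vertex set $V$, write $\operatorname{cut}(A,B)=\sum_{u\in A,v\in B}w_{uv}$ and $\operatorname{vol}(A)=\sum_{v\in A}d_v$. Define
$$\phi(A,B)=\frac{\operatorname{cut}(A,B)}{\min(\operatorname{vol}(A),\operatorname{vol}(B))}\le1,\qquad \Phi(G)=\min_{\{A,B\}}\phi(A,B).$$

### A.2 The algorithm

Let $W$ be the weight matrix and $D$ the diagonal degree matrix. Let $0=\lambda_1<\lambda_2\le\lambda_3\le\cdots$ be the eigenvalues of $I-D^{-1/2}WD^{-1/2}$. (The e-companion prints $D^{1/2}$, which we read as a misprint.) The **Partition step** is as follows.

1. Form the $n\times2$ matrix whose columns are unit eigenvectors $u_1>0$ and $u_2$ for $\lambda_1$ and $\lambda_2$.
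2. Scale every row to length 1.
3. Split the rows into two groups so as to minimize the sum of squared distances to the group means.

It is convenient to work with $f(v)=u_2(v)/u_1(v)$, which satisfies
$$\sum_v d_vf(v)=0,\qquad \sum_v d_vf(v)^2=\operatorname{vol}(V),\qquad \sum_u w_{uv}\big(f(v)-f(u)\big)=\lambda_2d_vf(v).\tag{A1}$$
The scaled row of $v$ is $x_v=x(f(v))$, where
$$x(r)=\frac{(1,r)}{\sqrt{1+r^2}}.\tag{A2}$$

### A.3 Main results

**Theorem 1:** There are absolute constants $c_0,C_0,n_0>0$ with the following property. Let $n\ge n_0$, $1\le\kappa\le n$ and $0<\lambda\le1$, and put
$$\rho=\min\{1,\ \kappa n\lambda,\ \kappa(n\lambda^2)^{1/3}\}.$$

(i) On every $n$-vertex graph satisfying Assumptions 1 and 2 with $\lambda_2\le\lambda$, every output of the Partition step has $\phi\le C_0\rho$.

(ii) There is such a graph, with $\Phi(G)\le2\lambda$, on which the output is unique and has $\phi\ge c_0\rho$.

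Since $\lambda_2\le2\Phi(G)$, the same law holds with the condition $\Phi(G)\le\lambda$ in place of $\lambda_2\le\lambda$. The worst case is of constant order as soon as $\lambda\ge(n\kappa^3)^{-1/2}$.

Intuitively, row normalization hides the size of the largest entries of $f$. One vertex with $f\approx\sqrt n$ can carry almost the whole eigenvector, yet it is a single row, and $s$ rows at an angle of order $s^{-1/2}$ outweigh it. K-means must then leave an empty margin of order $s^{-3/2}$ around its boundary. The eigenvalue equation permits an edge of weight of order $\kappa$ across that margin when $s^{-3/2}\approx\lambda\sqrt n$. The resulting conductance is $\kappa/s\approx\kappa(n\lambda^2)^{1/3}$.

The next result shows that the failure does not depend on edge weights, skewed degrees, a small eigengap, or exact optimization. By a *Lloyd fixed point* we mean a partition into two nonempty groups in which every row is assigned to the nearer group mean, with ties going to the first group.

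**Theorem 2:** For every $\varepsilon>0$ there are a degree $d$ and infinitely many connected simple $d$-regular graphs such that:

(i) $\Phi(G)\le\varepsilon$, $\lambda_2\le\varepsilon$ and $\lambda_3\ge1-\varepsilon$;

(ii) the scaled rows have exactly one Lloyd fixed point, it is the output of the Partition step, and it has $\phi\ge1-\varepsilon$.

Finally, we measure how much can be gained by changing the step.

**Theorem 3:** Suppose K-means is solved exactly on the numbers $f(v)$ instead of the scaled rows.

(i) Give all points equal weight, and let $\kappa\ge1$ and $0<\lambda\le1$. Over graphs of all sizes satisfying Assumptions 1 and 2 with $\lambda_2\le\lambda$, the worst conductance returned is $\Theta(\min\{1,\kappa^{3/4}\sqrt\lambda\})$.

(ii) Give point $v$ weight $d_v$. Then $\phi\le2\sqrt{\lambda_2}$ on every graph satisfying Assumption 1.

The order $\sqrt{\lambda_2}$ in (ii) cannot be improved, as cycles show. Both changes are needed to reach it. Degree weights alone do nothing on the regular graphs of Theorem 2, and removing the normalization alone leaves the factor $\kappa^{3/4}$.

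These are worst-case statements about general similarity graphs. They do not contradict the source's theorem on exact cuts, and we make no claim about the patent data.

### A.4 Relation to earlier work

The published guarantees for K-means rounding that we know of assume well-separated clusters (Ng, Jordan and Weiss, 2002; Peng, Sun and Zanetti, 2017; Macgregor and Sun, 2022). The closest is Mizutani (2019, Theorem 1(b)), which treats row normalization with degree-weighted K-means. For two groups, it requires the ratio of $\lambda_3$ to the optimal conductance to exceed a constant times the volume ratio of the two optimal clusters. Theorem 1(i) needs neither a gap nor balance. Theorem 2 shows that the volume ratio cannot be dropped from Mizutani's result.

Earlier lower bounds concern median cuts and sweep cuts (Guattery and Miller, 1998; Urschel and Zikatanov, 2016; Gunluk and Oliveira, 2026). An example that works against every threshold cannot force conductance above $\sqrt{2\lambda_2}$. Ours do, on graphs where the sweep cut is optimal up to a constant factor.

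We borrow several ideas. Lemma 1 is a many-point form of the exchange criterion of Hartigan (1975), which Telgarsky and Vattani (2010) used to obtain gaps between clusters. Summing the eigenvalue equation over a level set is standard. The two variants in Theorem 3 are known algorithms (von Luxburg, 2007; Bach and Jordan, 2006). The proof of Theorem 3(ii) adapts Lovász and Simonovits (1990) and uses a computation of Montenegro (2006, Corollary 4.3), who shows that *some* cut satisfies the bound. We show that the K-means cut does.

## PART B: THE UPPER BOUND

### B.1 Proof to Theorem 1(i)

The proof has three parts. We first show that few points lie near the K-means boundary. We then convert this margin into a bound on the cut. Finally, we control the distortion caused by row normalization.

Write $m_U$ for the mean of the points $x_v$, $v\in U$, and $\operatorname{cost}(U)=\sum_{v\in U}|x_v-m_U|^2$. For disjoint nonempty sets $U$ and $J$,
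$$\operatorname{cost}(U\cup J)=\operatorname{cost}(U)+\operatorname{cost}(J)+\frac{|U||J|}{|U|+|J|}\,|m_U-m_J|^2.\tag{B1}$$
Hence K-means maximizes
$$\operatorname{gain}(U)=\frac{|U||V\setminus U|}{n}\,|m_U-m_{V\setminus U}|^2=\frac{n}{|U||V\setminus U|}\Big|\sum_{v\in U}(x_v-m_V)\Big|^2.$$
Fix an optimal partition $\{A,B\}$ and put
$$\Gamma=\operatorname{gain}(A),\quad \Delta=|m_A-m_B|,\quad s=\min(|A|,|B|),\quad c=\operatorname{cut}(A,B).$$
Since $f$ is not constant, $\Delta>0$. The two expressions for the gain give
$$\Gamma\le s\Delta^2,\qquad \Big|\sum_{v\in U}(x_v-m_V)\Big|\le\sqrt{\Gamma|U|}\quad\text{for all }U\subseteq V.\tag{B2}$$
These facts, and Lemmas 1 and 2 below, also hold for the points $x_v=f(v)$ on the line.

**Margins:** Let $h(x)=(|x-m_B|^2-|x-m_A|^2)/(2\Delta)$. This is the signed distance from $x$ to the bisector of the two means.

**Lemma 1:** For every nonempty $J\subseteq A$, the average of $h(x_v)$ over $J$ is at least $|J|\Delta/(8|A|)$. The same holds for $-h$ with $B$ in place of $A$.

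In particular, $h>0$ on $A$ and $h<0$ on $B$. So equal points are never separated, and an optimal partition is a Lloyd fixed point.

**From margins to cuts:** A wide margin forces $f$ to change substantially along the edges of the cut.

**Lemma 2:** After possibly exchanging the names of the groups, $f(u)>f(v)$ for all $u\in A$ and $v\in B$. Moreover,
$$\frac{\Delta}{8s}\max\Big\{c,\ \frac{c^2}{2\kappa}\Big\}\le\lambda_2\sum_{v\in A}d_vf(v).$$

The first statement also shows that K-means can be solved exactly here by sorting and scanning.

**Undoing the normalization:** It remains to bound the right-hand side using the scaled rows.

**Lemma 3:** For the scaled rows, $\sum_{v\in A}d_vf(v)\le70\,\kappa\sqrt{n\Gamma}$.

Lemmas 2 and 3, with $\Gamma\le s\Delta^2$, give $\max\{c,c^2/(2\kappa)\}\le560\,\kappa\lambda_2n^{1/2}s^{3/2}$. Both groups have volume at least $s$, so $\phi\le c/s$. Therefore
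$$\phi\le560\,\kappa\lambda_2\sqrt{ns},\qquad \phi^2\le1120\,\kappa^2\lambda_2\sqrt{n/s}.$$
The first inequality gives $\phi\le560\,\kappa n\lambda_2$. The product of the two does not involve $s$, and gives $\phi\le86\,\kappa(n\lambda_2^2)^{1/3}$. Since also $\phi\le1$, Theorem 1(i) follows. ■

### B.2 Proof to Lemma 1

Put $a=|A|$ and $j=|J|$, and suppose first that $j<a$. Consider moving $J$ from $A$ to $B$. By (B1), and because $m_{A\setminus J}-m_J=\frac{a}{a-j}(m_A-m_J)$, the cost changes by
$$\frac{|B|j}{|B|+j}|m_B-m_J|^2-\frac{aj}{a-j}|m_A-m_J|^2.$$
Optimality makes this nonnegative, so
$$|m_A-m_J|^2\le(1-j/a)\,|m_B-m_J|^2.$$
This inequality also holds when $J=A$. It implies $|m_B-m_J|\ge\Delta/2$, and hence
$$2\Delta\,h(m_J)\ge\frac ja|m_B-m_J|^2\ge\frac{j\Delta^2}{4a}.$$
As $h$ is affine, $h(m_J)$ is the required average. The statement for $B$ is symmetric. ■

### B.3 Proof to Lemma 2

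**Claim 1:** The partition is a threshold cut of $f$.

**Proof:** On the line this is immediate from Lemma 1. The scaled rows lie on an open semicircle in the order of $f$, and a line meets the semicircle at most twice. So if the claim fails, one group, say $A$, lies between two nonempty parts $B_1,B_2$ of the other. Let these parts have sizes $b_1,b_2$ and means $m_1,m_2$.

Take rows $p\in A$, $p_1\in B_1$ and $p_2\in B_2$. The arc from $p_1$ through $p$ to $p_2$ is shorter than a semicircle, so $\langle p_1-p,\,p_2-p\rangle<0$. This expression is convex in $p$ and affine in each $p_i$. Averaging gives $\langle m_1-m_A,\,m_2-m_A\rangle<0$, that is,
$$|m_1-m_2|^2>|m_1-m_A|^2+|m_2-m_A|^2.$$
On the other hand, joining $B_1$ to $B_2$ costs no more than joining either one to $A$. By (B1),
$$\frac{b_1b_2}{b_1+b_2}|m_1-m_2|^2\le b_i|m_i-m_A|^2\qquad(i=1,2).$$
Dividing by $b_i$ and adding the two inequalities gives a contradiction. ■

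Let $A$ be the upper group. Summing the last equation of (A1) over $A$ gives
$$\lambda_2\sum_{v\in A}d_vf(v)=\sum_{u\in A,\,v\in B}w_{uv}\big(f(u)-f(v)\big).\tag{B3}$$
The maps $x$ and $h$ are 1-Lipschitz. So for $u\in A$ and $v\in B$,
$$f(u)-f(v)\ge|h(x_u)|+|h(x_v)|.$$

List the $s$ vertices of the smaller group in increasing order of $|h|$. Lemma 1, applied to the first $j$ of them, shows that the $j$-th has $|h|\ge j\Delta/(8s)$. Let $c_j\le\kappa$ be the weight of the cut edges at that vertex. Then (B3) is at least $\frac{\Delta}{8s}\sum_jjc_j$.

Clearly $\sum_jjc_j\ge c$. Since $j\ge(c_1+\dots+c_j)/\kappa$, we also have $\sum_jjc_j\ge c^2/(2\kappa)$. ■

### B.4 Proof to Lemma 3

Let $\sigma(r)=r/\sqrt{1+r^2}$. Let $y_v=\sigma(f(v))$ be the second coordinate of $x_v$, and let $\bar y$ be the unweighted mean of the $y_v$. Applying (B2) to $\{y>\bar y\}$ gives
$$\sum_v|y_v-\bar y|\le2\sqrt{n\Gamma}.\tag{B4}$$

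**Claim 2:** $\operatorname{vol}\{|f|>2\}\le1800\,\kappa\Gamma$.

**Proof:** We have $\sigma(2)-\sigma(\sqrt2)>1/15$. So for at least one of the sets $U=\{f>2\}$ and $U=\{f\le\sqrt2\}$, all values $y_v$ on $U$ lie on one side of $\bar y$, at distance at least $1/30$. For that set, (B2) gives $|U|\le900\,\Gamma$, and hence $\operatorname{vol}(U)\le900\,\kappa\Gamma$.

By (A1) and Chebyshev's inequality,
$$\operatorname{vol}\{f>2\}\le\tfrac12\operatorname{vol}(V)\le\operatorname{vol}\{f\le\sqrt2\}.$$
So $\operatorname{vol}\{f>2\}\le900\,\kappa\Gamma$ in either case. The set $\{f<-2\}$ is handled symmetrically. ■

Since $\sum_vd_vf(v)=0$, every real $\alpha$ satisfies
$$\sum_{v\in A}d_vf(v)=\frac{\operatorname{vol}(B)}{\operatorname{vol}(V)}\sum_{v\in A}d_v(f(v)-\alpha)-\frac{\operatorname{vol}(A)}{\operatorname{vol}(V)}\sum_{v\in B}d_v(f(v)-\alpha).\tag{B5}$$
Take $\alpha$ to be $\sigma^{-1}(\bar y)$ truncated to $[-2,2]$. On that interval $\sigma'\ge1/12$, so
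$$|f(v)-\alpha|\le12\,|y_v-\bar y|+|f(v)|\,\mathbf 1_{\{|f(v)|>2\}}.$$
By (B4), Claim 2 and the Cauchy–Schwarz inequality, (B5) is at most
$$\sum_vd_v|f(v)-\alpha|\le24\,\kappa\sqrt{n\Gamma}+\sqrt{1800\,\kappa\Gamma\operatorname{vol}(V)}\le70\,\kappa\sqrt{n\Gamma},$$
where we used $\operatorname{vol}(V)\le\kappa n$. ■

## PART C: THE EXAMPLES

### C.1 Graphs with a prescribed eigenvector

We choose the points first and build the graph afterwards. Take disjoint nonempty blocks $V_1,\dots,V_k$, each with a prescribed common degree. Take nonzero values $f_1<\dots<f_k$ with $\sum_i\operatorname{vol}(V_i)f_i=0$. For $0<\mu<1$, put $\ell_0=\ell_k=0$ and
$$F_i=\sum_{j>i}\operatorname{vol}(V_j)f_j,\qquad \ell_i=\frac{\mu F_i}{f_{i+1}-f_i}>0\quad(1\le i<k).\tag{C1}$$

**Lemma 4:** Suppose $\ell_{i-1}+\ell_i\le\operatorname{vol}(V_i)$ for all $i$. Then there is a connected graph with the prescribed degrees in which $\lambda_2=\mu$ is simple, $f$ is a multiple of the function equal to $f_i$ on $V_i$, and the cut between $V_1\cup\dots\cup V_i$ and its complement has weight $\ell_i$.

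**Proof:** Give each pair in $V_i\times V_{i+1}$ the weight $\ell_i/(|V_i||V_{i+1}|)$. Give each pair within $V_i$, including loops, the weight $(\operatorname{vol}(V_i)-\ell_{i-1}-\ell_i)/|V_i|^2$. The degrees and cuts are then as stated. With $F_0=F_k=0$, a vertex $v\in V_i$ has
$$\sum_uw_{uv}(f(v)-f(u))=\mu\,\frac{F_{i-1}-F_i}{|V_i|}=\mu d_vf_i.$$
So $f$ is an eigenfunction of $I-D^{-1}W$ with eigenvalue $\mu$.

Functions that sum to zero on every block have eigenvalue 1. On block-constant functions, the operator is a tridiagonal matrix whose entries next to the diagonal are negative. Such a matrix has simple real eigenvalues, and the eigenvector of the $j$-th smallest has exactly $j-1$ sign changes (Gantmacher and Krein, 2002, Chapter II). Our function changes sign once, so $\mu=\lambda_2$. ■

Loops can be removed at the cost of doubling $n$. Replace each vertex $v$ by two twins joined with weight $w_{vv}$, and join the copies of distinct $u,v$ with weight $w_{uv}/2$. The new eigenvalues are at least 1. Twins stay together by Lemma 1, so the conductance of the output is unchanged.

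### C.2 Proof to Theorem 1(ii)

Let $s_0$ be a sufficiently large absolute constant, and let $n_0=200s_0$. Replacing $\kappa$ by $\max\{1,\kappa/200\}$ changes $\rho$ by at most a constant factor, so we assume $\kappa\le n/200$. Fix an integer $s$ with
$$\max\{\kappa,s_0\}\le s\le n/100,\tag{C2}$$
and put $z=10/\sqrt s$, $\eta=20z/s$ and $N=n-s-3$. We use five blocks.

| Block | $V_1$ | $V_2$ | $V_3$ | $V_4$ | $V_5$ |
|---|---|---|---|---|---|
| Size | $N$ | 1 | 1 | $s$ | 1 |
| Degree | $\kappa$ | $\kappa$ | $\kappa$ | 1 | $\kappa$ |
| Value of $f$ | $-\beta$ | $t-\eta$ | $t+\eta$ | $z$ | $P$ |

The parameters $\beta$ and $P$ will enforce the normalization in (A1). The parameter $t\in[z/4,3z/4]$ will place $V_2$ and $V_3$ on opposite sides of the K-means boundary.

**Normalizing the values:** The first two equations of (A1) read
$$N\beta=P+\frac{sz}{\kappa}+2t,\qquad P^2+N\beta^2+\frac{sz^2}{\kappa}+2(t^2+\eta^2)=n-s+\frac s\kappa.$$
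Use the first equation to define $\beta$. Note that $sz\le\sqrt n$ and $N\ge0.98n$. So for $0\le P\le\sqrt n$ we have $0<\beta\le3/\sqrt n\le0.03z$.

The left side of the second equation is strictly increasing in $P$ and lies in $(P^2,P^2+110]$. The right side lies in $[0.99n,n]$. Hence there is a unique solution $P\in(\sqrt n/2,\sqrt n)$, and it depends continuously on $t$.

**Locating the boundary:** Let $m^+$ be the mean row of $V_4\cup V_5$, and let $m^-=x(-\beta)$. Since $1/s=z^2/100$,
$$m^+=(1,z)+O(z^2),\qquad m^-=(1,-\beta)+O(z^2),$$
where all implied constants are absolute. For $0\le r\le z$, define $\psi_t(r)=|x(r)-m^-|^2-|x(r)-m^+|^2$. Using $x(r)=(1,r)+O(z^2)$ and $x'(r)=(0,1)+O(z)$, we get
$$\psi_t(r)=(r+\beta)^2-(r-z)^2+O(z^3),\qquad \psi_t'(r)=2(z+\beta)+O(z^2)\ge z.$$
Thus $\psi_t(t)$ is negative at $t=z/4$ and positive at $t=3z/4$. By continuity we can fix $t$ with $\psi_t(t)=0$. Then
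$$\psi_t(t+\eta)\ge z\eta,\qquad \psi_t(t-\eta)\le-z\eta.\tag{C3}$$

**Claim 3:** The unique optimal partition has upper group $V_3\cup V_4\cup V_5$.

**Proof:** By Lemma 2, only the four cuts between consecutive blocks can be optimal. The set $V_5$ has gain at most 4. The mean second coordinate of $V_4\cup V_5$ exceeds that of its complement by at least $0.9z$. So $V_4\cup V_5$ has gain at least $0.98\,s(0.9z)^2>4$, which excludes the cut at $V_5$.

The other three cuts are obtained by assigning the two rows $x(t\pm\eta)$ to the groups $V_1$ and $V_4\cup V_5$. By (B1), adding a set $J$ to a group of size $a$ and mean $m$ raises the cost by
$$\sum_{v\in J}|x_v-m|^2-\frac{1}{a+|J|}\Big|\sum_{v\in J}(x_v-m)\Big|^2.$$
Here $a\ge s$, and both rows are within $2z$ of both means. So the subtracted terms total between 0 and $16z^2/s$.

By (C3), giving either row to the farther mean raises the first terms by at least $z\eta=20z^2/s$. Hence $V_2$ joins $V_1$, and $V_3$ joins $V_4\cup V_5$. ■

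**Adding the edges:** Take $\mu=\min\{\lambda,\ n^{-1/2}s^{-3/2}\}$. Every $F_i$ in (C1) lies between $\kappa\sqrt n/2$ and $3\kappa\sqrt n$. The smallest gap between consecutive values is $f_3-f_2=2\eta=400s^{-3/2}$. So every $\ell_i$ is at most $3\kappa/400$, while every block has volume at least $\kappa$. Lemma 4 therefore gives a graph with $\lambda_2=\mu\le\lambda$.

Cutting off $V_5$ shows that $\Phi(G)\le\mu P/(P-z)\le2\mu$. In contrast, the output has
$$\phi\ge\frac{\ell_2}{s+2\kappa}\ge\frac{\mu\kappa\sqrt{ns}}{2400}=\frac{\kappa}{2400}\min\Big\{\lambda\sqrt{ns},\ \frac1s\Big\}.\tag{C4}$$

**Choosing $s$:** The two terms in the minimum are equal at $s^*=(n\lambda^2)^{-1/3}$. Let $s$ be the integer nearest to $s^*$ among those satisfying (C2).

- If $s^*$ is below all these integers, then (C4) is $\Omega(\kappa/s)=\Omega(1)$.
- If $s^*$ is above all of them, then $s\ge n/200$ and (C4) is $\Omega(\kappa n\lambda)$.
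- Otherwise $s$ is within a factor 2 of $s^*$, and (C4) is $\Omega(\kappa(n\lambda^2)^{1/3})$.

In each case $\phi\ge c_0\rho$. ■

### C.3 Proof to Theorem 2

Let $q$ be a large integer, let $d=q^4$, and let $m$ be a large even multiple of $q^2$. Take blocks $T,H,R$ of sizes $m$, $qm$ and $qm(d-q^2)$, and join them as follows.

1. Join $T$ to $H$ by disjoint complete bipartite graphs, so that each vertex of $T$ has $q^3$ neighbors in $H$ and each vertex of $H$ has $q^2$ neighbors in $T$.
2. Join each vertex of $H$ to $d-q^2$ private neighbors in $R$.
3. Place a $(d-q^3)$-regular simple graph on $T$ and a $(d-1)$-regular simple graph on $R$, each with second largest adjacency eigenvalue at most $3\sqrt d$.

The graphs in step 3 exist for all large $m$. Indeed, for fixed $r\ge3$, a random simple $r$-regular graph of even order has second eigenvalue at most $2\sqrt{r-1}+o(1)$ with probability tending to 1 (Friedman, 2008; Bordenave, 2020). The resulting graph is simple, connected and $d$-regular. All estimates below are for $q\to\infty$, uniformly in $m$.

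**The spectrum:** The edges from steps 1 and 2 form a bipartite graph with maximum degrees $d$ and $q^3$ on its two sides. Its adjacency matrix has norm at most $\sqrt{dq^3}=d/\sqrt q$. The edges from step 3 give only two eigenvalues above $3\sqrt d$. By Weyl's inequality,
$$\lambda_3\ge1-3q^{-2}-q^{-1/2}.$$

The set $T$ has conductance $1/q$, and its centered indicator has Rayleigh quotient at most $2/q$. Block-constant functions form an invariant subspace. Hence $\lambda_2\le2/q$, this eigenvalue is simple, and $f$ takes three values $f_T,f_H,f_R$.

**The rows:** If $f_T=0$, the eigenvalue equation on $T$ gives $f_H=0$, and the zero mean gives $f_R=0$. So we may scale temporarily to $f_T=1$. The zero mean and the eigenvalue equation on $H$ then give
$$f_R=-\frac{1+qf_H}{q(d-q^2)},\qquad (1-\lambda_2+q^{-4})f_H=q^{-2}-q^{-5}.$$
Thus $f_H\sim q^{-2}$ and $f_R\sim-q^{-5}$. The mean square of $f$ is asymptotic to $m/n\sim q^{-5}$. After normalizing as in (A1),
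$$f_T\sim q^{5/2},\qquad f_H\sim q^{1/2},\qquad f_R\sim-q^{-5/2}.$$
So the rows of $T$ and of $H$ both tend to $(0,1)$, while those of $R$ tend to $(1,0)$.

**The output:** A Lloyd fixed point keeps equal rows together, so it separates one block from the other two. Suppose that block is $T$ or $H$. The other group then has mean tending to $(1,0)$, but it contains rows tending to $(0,1)$. These rows are nearer to the opposite mean, a contradiction.

The only remaining partition is $\{T\cup H,R\}$. It is the optimum and a fixed point, by Lemma 1. Its conductance is
$$\frac{qm(d-q^2)}{(q+1)md}=1-\frac1q.$$
Taking $q$ large proves the theorem. ■

## PART D: REPAIRING THE PARTITION STEP

### D.1 Proof to Theorem 3(i)

**Upper bound:** Use the notation of Part B with $x_v=f(v)$, and let $\bar f$ be the unweighted mean of $f$. Write $d_v=\int_0^\kappa\mathbf 1_{\{d_v>\tau\}}\,d\tau$. For every $U\subseteq V$, (B2) and the Cauchy–Schwarz inequality give
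$$\Big|\sum_{v\in U}d_v(f(v)-\bar f)\Big|\le\int_0^\kappa\sqrt{\Gamma\,|\{v\in U:d_v>\tau\}|}\;d\tau\le\sqrt{\Gamma\kappa\operatorname{vol}(U)}.$$
Put $M=\min(\operatorname{vol}(A),\operatorname{vol}(B))\ge s$. Identity (B5) with $\alpha=\bar f$ yields
$$\sum_{v\in A}d_vf(v)\le2\sqrt{\Gamma\kappa M}\le2\Delta\sqrt{s\kappa M}.$$
Lemma 2 now gives $c^2\le32\lambda_2\kappa^{3/2}s^{3/2}M^{1/2}\le32\lambda_2\kappa^{3/2}M^2$. Hence $\phi\le6\kappa^{3/4}\sqrt{\lambda_2}$.

**Lower bound:** Round $\kappa$ down to an integer. For an integer $j\ge1$, put $s=16\kappa j$ and $\eta=2/s$. Take three blocks:

- one vertex of degree $\kappa$ and value $\eta$;
- $s$ vertices of degree 1 and value 1;
- $j$ vertices of degree $\kappa$ and value $2\sqrt\kappa$.

Add their mirror images with negative values. The scale of $f$ does not affect K-means on the line.

The positive half has $a=1+s+j\in(s,2s]$ points, and their sum $\Sigma$ lies in $[s,2s]$. Up to symmetry there are three threshold cuts.

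- The cut at zero has gain $2\Sigma^2/a\ge s$.
- The next cut has gain $2a(\Sigma-\eta)^2/(a^2-1)$. This is smaller, because $\eta/\Sigma\ge s^{-2}>a^{-2}$.
- The last cut has gain at most $8\kappa j=s/2$.

So the cut at zero is the unique optimum.

Take $\mu=\sqrt\kappa/s^2$. Every $F_i$ lies between $s\sqrt\kappa/8$ and $2s\sqrt\kappa$, and the smallest gap between values is $2\eta=4/s$. Thus every $\ell_i$ is at most $\kappa/2$. Every block has volume at least $\kappa$, so Lemma 4 applies.

The cut at zero has weight at least $\kappa/32$, and each side has volume at most $2s$. Hence $\phi\ge\kappa/(64s)$. Choose the least $j$ for which $\mu\le\lambda$. Then $s\le\kappa^{1/4}\lambda^{-1/2}+16\kappa$, and so $\phi=\Omega(\min\{1,\kappa^{3/4}\sqrt\lambda\})$. ■

### D.2 Proof to Theorem 3(ii)

Let $\mathbb E$ denote the degree-weighted average, and put $p_U=\mathbb E\mathbf 1_U$. Weighted K-means maximizes $(\mathbb E[f\mathbf 1_U])^2/(p_U(1-p_U))$. Let the maximum be $\gamma^2$ with $\gamma>0$. Name the optimal groups so that $\mathbb E[f\mathbf 1_A]=\gamma\sqrt{pq}$, where $p=p_A$ and $q=1-p$.

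For any $g:V\to[0,1]$, integration over level sets and the concavity of $\sqrt{r(1-r)}$ give
$$\mathbb E[fg]=\int_0^1\mathbb E[f\mathbf 1_{\{g>\tau\}}]\,d\tau\le\gamma\sqrt{\mathbb Eg\,(1-\mathbb Eg)}.\tag{D1}$$

Put $g=D^{-1}W\mathbf 1_A$, $g_+=\max(\mathbf 1_A,g)$ and $g_-=\min(\mathbf 1_A,g)$. Let $\nu=\operatorname{cut}(A,B)/(pq\operatorname{vol}(V))$, so that $\phi\le\nu$. Then
$$\mathbb Eg_\pm=p\pm\nu pq,\qquad \mathbb E[f(g_++g_-)]=\mathbb E[f(\mathbf 1_A+g)]=(2-\lambda_2)\gamma\sqrt{pq}.$$
Applying (D1) to $g_+$ and $g_-$ yields
$$2-\lambda_2\le\sqrt{(1+\nu q)(1-\nu p)}+\sqrt{(1-\nu q)(1+\nu p)}.$$

Both $\nu p$ and $\nu q$ lie in $[0,1]$. Write $(1+\nu q)/2=\cos^2\theta$ and $(1-\nu p)/2=\cos^2\omega$, with $\theta,\omega\in[0,\pi/2]$. The right side above equals $2\cos(\theta-\omega)$. Also,
$$\nu/2=\cos^2\theta-\cos^2\omega\le|\sin(\theta-\omega)|.$$
Hence $2-\lambda_2\le\sqrt{4-\nu^2}$. Since $\lambda_2\le2$, this gives $\phi^2\le\nu^2\le\lambda_2(4-\lambda_2)\le4\lambda_2$. ■
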